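# On the Gibbs States of the Hopfield Model with Biased Patterns at Small Load

Claude

*Autonomous unpublished manuscript*

Keywords: Hopfield model, biased patterns, Gibbs measures, phase transitions, Khintchine-type inequalities

AMS Subject Classification: 82C32, 82B44, 60K35, 60E15

**Abstract**

We study the Hopfield model with $N$ neurons and $M$ independent $\pm1$ patterns of bias $a$, stored by the centered Hebb rule. The ratio $M/N$ is assumed small, depending on the bias, the temperature and the desired accuracy. We prove that the Gibbs measure concentrates on single patterns at every subcritical temperature if and only if $a\le\sqrt2-1$. It does so at some subcritical temperature if and only if $a<1/\sqrt3$. For $a>1/\sqrt3$, $M\to\infty$ and temperatures slightly below the critical one, the overlap vector has macroscopic length but no macroscopic coordinate. The main step is a comparison inequality for weighted sums of biased coins, with the optimal range of the bias.

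## 1 Introduction

There are two ways to ask whether the Hopfield model [PF77], [Ho82] remembers its patterns. The local question is whether each pattern lies in a valley of the energy. It leads to the notions of storage capacity, such as Newman's [N88]. The global question is whether these valleys carry the Gibbs measure. If they do not, a Monte Carlo dynamics will in the long run spend almost all of its time elsewhere.

For unbiased patterns the global question is well understood. Amit, Gutfreund and Sompolinsky [AGS85] treated finitely many patterns. Bovier, Gayrard and Picco [BGP94], [BGP95] proved concentration on single patterns at every subcritical temperature when the load $M/N$ is small. Finer results are in [BG98] and [T98]. Recently Ali, Boursier, Chen, Ho, Issa and Mourrat [A+26] identified the free energy at every load, again for unbiased patterns.

For biased patterns the Hebb rule has to be centered. This model was introduced in [AGS87], where a mean-field analysis showed that mixtures of patterns become serious competitors of the patterns themselves. A recent replica symmetric study of higher-order versions is [AAC26]. Löwe [Lö99] took up the local question and proved that, for every bias, extensively many patterns are surrounded by energy barriers. He also expressed the hope that the configurations favored by the Gibbs measure are close to the patterns. We determine for which biases this hope is justified.

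The obstacle is the following. At small load one must maximize $E\log\cosh(\sum_\nu x_\nu\overline{\xi^\nu_1})$ over vectors $x$ of given length, in arbitrary dimension. Without bias, $|\overline{\xi^\nu_1}|$ is constant, and Jensen's inequality shows at once that a single pattern is optimal. With any nonzero bias this argument is lost. A pattern must then be compared with all mixtures, including those with unequal weights, mixed signs, or very many small components.

We find three regimes in terms of the bias $a=|E\xi_i^\nu|$. For $a\le\sqrt2-1$ the patterns carry the Gibbs measure at all subcritical temperatures. For $\sqrt2-1<a<1/\sqrt3$ they do so near the critical temperature, but lose this property when the system is cooled. For $a\ge1/\sqrt3$ they do so at no subcritical temperature. Both numbers can be guessed by comparing a pattern with symmetric mixtures at the two ends of the temperature range. Such comparisons go back to [AGS87], and we do not claim the numbers as new. Our contribution is to prove that they are the true thresholds.

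The hardest part is the first regime, up to and including its endpoint. We replace the thermal noise by Gaussian noise and choose a worst counterexample, varying the weights and the noise level together. Stationarity forces all nonzero weights to be large, and the remaining cases can be excluded directly. Several tools are classical: the Gaussian transformation as used in [BGP94], the mixture representation of the logistic law [AM74], [S91], moment comparison by Hermite interpolation [KS66], and the zero-bias identity for a coin [GR97].

Section 2 defines the model, Section 3 states the results, and Section 4 proves them.

## 2 The Hopfield Model

Let $\xi_i^\nu$ be i.i.d. with $P(\xi_i^\nu=1)=p$ and $P(\xi_i^\nu=-1)=q=1-p$. Changing all signs if necessary, we assume $0<p\le1/2$. The bias is $a=q-p$, and the centered patterns $\overline{\xi_i^\nu}=\xi_i^\nu+a$ have variance $1-a^2$.

For $\sigma\in\{-1,1\}^N$ and $M=M(N)$, the overlap vector, the Hamiltonian and the Gibbs measure are, as in [Lö99],

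$$m_N(\sigma)=\Big(\frac1N\sum_{i=1}^N\overline{\xi_i^\nu}\sigma_i\Big)_{\nu\le M},\qquad H_N(\sigma)=-\frac N2\|m_N(\sigma)\|_2^2,\qquad \varrho_{N,\beta}(\sigma)=\frac{e^{-\beta H_N(\sigma)}}{Z_{N,\beta}}.$$

A sequence of events in configuration space is called *overwhelming* if there is $c>0$ such that, almost surely, their Gibbs measures exceed $1-e^{-cN}$ for all large $N$. Conditions on $M(N)$ are meant for large $N$.

Let $g$ denote a standard Gaussian variable, independent of everything else, and put

$$f(r)=E\log\cosh(\beta r\overline{\xi_1^1})-\frac{\beta r^2}2,\qquad f_G(r)=E\log\cosh\big(\beta r\sqrt{1-a^2}\,g\big)-\frac{\beta r^2}2 .$$

Both functions are strictly concave in $r^2$. Their maximizers $m^*$ and $m_G$ on $[0,\infty)$ are positive exactly when $\beta>\beta_c:=1/(1-a^2)$. Let $e^1,\dots,e^M$ be the standard basis of $\mathbb R^M$.

**Definition 2.1** Let $\beta>\beta_c$.

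The model *retrieves at $\beta$* if for every $\delta>0$ there is $\alpha>0$ such that, for $1\le M\le\alpha N$, the following event is overwhelming: $m_N$ is within Euclidean distance $\delta$ of one of the points $\pm m^*e^\nu$.

The model *fails at $\beta$* if there are $\delta,\alpha>0$ such that, for $2\le M\le\alpha N$, the following event is overwhelming: $m_N$ has distance more than $\delta$ from every coordinate axis $\mathbb Re^\nu$.

## 3 Results

Our main result describes the three regimes.

**Theorem 3.1**

1. *If $a\le\sqrt2-1$, the model retrieves at every $\beta>\beta_c$. If moreover $M/N\to0$, then for every $\beta>0$, almost surely,*
$$\frac1N\log Z_{N,\beta}\to\log2+f(m^*).$$

2. *If $\sqrt2-1<a<1/\sqrt3$, there is $\beta_1>\beta_c$ such that the model retrieves at every $\beta\in(\beta_c,\beta_1)$. It fails at every*
$$\beta>\frac{4\log2}{(1-a^2)^2\big((1+a)^2-2\big)}.\tag{1}$$

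3. *If $a\ge1/\sqrt3$, the model fails at every $\beta>\beta_c$.*

For strong bias and near the critical temperature, we can also say what replaces retrieval. The system orders, but spreads its overlap over very many patterns.

**Theorem 3.2** *Let $a>1/\sqrt3$. There is $\beta_1>\beta_c$ such that the following holds for $\beta\in(\beta_c,\beta_1)$. For every $\delta>0$ there is $\alpha>0$ such that, if $M\to\infty$ and $M\le\alpha N$, the event*
$$\big|\,\|m_N\|_2-m_G\big|\le\delta,\qquad\|m_N\|_\infty\le\delta$$
*is overwhelming. If $M\to\infty$ and $M/N\to0$, then $N^{-1}\log Z_{N,\beta}\to\log2+f_G(m_G)$ almost surely.*

**Remark 3.3** The energy barriers of [Lö99] exist for every bias, so they do not detect either threshold. Note also that failure cannot be avoided by lowering the load. It occurs as soon as two patterns are stored.

Part 1 of Theorem 3.1 rests on an inequality for independent coins. Let $Y,Y_1,Y_2,\dots$ be i.i.d. with
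$$P(Y=q)=p,\qquad P(Y=-p)=q,$$
so that $2Y$ has the law of $\overline{\xi_1^1}$. For a unit vector $u\in\mathbb R^n$ put
$$X=X_u=\sum_ju_jY_j,\qquad S_l=\sum_ju_j^l.$$

**Theorem 3.4** *Let $a\le\sqrt2-1$. For all $n$, all unit vectors $u\in\mathbb R^n$ and all $s\ge0$,*
$$E|X+sg|\le E|Y+sg|.\tag{2}$$
*Moreover, for $b>0$,*
$$E\log\cosh(bX)\le E\log\cosh(bY)-c(b)(1-S_4).\tag{3}$$
*Here $c(b)>0$ does not depend on $n$ or $u$, and is bounded away from zero on compact subsets of $(0,\infty)$.*

The range of $a$ is optimal. Indeed $E|Y|=2pq$, while
$$E|Y_1+Y_2|/\sqrt2=2pq\cdot\sqrt2\,q,\tag{4}$$
and $\sqrt2q>1$ exactly when $a>\sqrt2-1$.

## 4 Proofs

We begin with two lemmas. For $x=ru\in\mathbb R^M$, with $r\ge0$ and $\|u\|_2=1$, put
$$\varphi(x)=E\log\cosh(2\beta rX_u)-\frac{\beta r^2}2 .$$
On the coordinate axes $\varphi$ agrees with $f$. Since $\log\cosh\sqrt z$ is concave,
$$\max\{\varphi(x),f_G(r)\}\le\log\cosh\big(\beta r\sqrt{1-a^2}\big)-\frac{\beta r^2}2.\tag{5}$$
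The right side is negative for $r>2$. For any fixed $r_0>0$ it is negative on $[r_0,\infty)$ if $\beta$ is close enough to $\beta_c$.

The first lemma is the usual reduction to $\varphi$. Let $A_\varepsilon=\{x\in\mathbb R^M:\varphi(x)\ge\max\varphi-\varepsilon\}$.

**Lemma 4.1** *For $\beta,\varepsilon,\delta>0$ there is $\alpha>0$ such that the event $\operatorname{dist}(m_N,A_\varepsilon)\le\delta$ is overwhelming when $M\le\alpha N$. If $M/N\to0$, then $N^{-1}\log Z_{N,\beta}-\log2-\max\varphi\to0$ almost surely.*

**Proof:** Define
$$\varphi_N(x)=\frac1N\sum_i\log\cosh\Big(\beta\sum_\nu x_\nu\overline{\xi_i^\nu}\Big)-\frac\beta2\|x\|_2^2 .$$
Let $\zeta$ be an independent centered Gaussian vector with covariance $(\beta N)^{-1}I$. Completing the square shows that $m_N+\zeta$ has density proportional to $e^{N\varphi_N}$, and that
$$Z_{N,\beta}=2^N(\beta N/2\pi)^{M/2}\int e^{N\varphi_N(x)}dx.$$

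For $M\le N$ the matrix $(\overline{\xi_i^\nu})$ has operator norm at most $C_0\sqrt N$, except with exponentially small probability [V18, Theorem 4.4.5]. Take $C_0\ge2$. Then $\|m_N\|_2\le C_0$. On the ball $B$ of radius $C_0+1$ about the origin, $\varphi_N$ and $\varphi$ are $L$-Lipschitz, with $L$ independent of $M$ and $N$.

For fixed $x\in B$ the summands of $\varphi_N(x)$ are independent and uniformly sub-Gaussian. Hence $P(|\varphi_N(x)-\varphi(x)|>\eta)\le2e^{-c\eta^2N}$. For $\eta<1$ the ball has an $\eta$-net of size at most $(C/\eta)^M$. If $\alpha$ is small in terms of $\eta$, the Borel–Cantelli lemma gives, almost surely for large $N$,
$$\sup_B|\varphi_N-\varphi|\le(2L+1)\eta .$$

Comparing $B\setminus A_\varepsilon$ with the ball of radius $\eta$ around a maximizer of $\varphi$, we find that $m_N+\zeta\in B\setminus A_\varepsilon$ has probability at most
$$\big((C_0+1)/\eta\big)^M\,e^{-N(\varepsilon-(5L+2)\eta)}.$$
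This is exponentially small if first $\eta$ and then $\alpha$ are small. We may assume $\delta\le1$. For small $\alpha$ we have $P(\|\zeta\|_2\le\delta)\ge1/2$, and the first claim follows by independence.

For the second claim, $B$ carries at least half of the integral. Also, $(\beta N/2\pi)^{M/2}$ times the volume of a ball of fixed radius is $e^{o(N)}$ when $M=o(N)$. The same two balls therefore give matching bounds as $\eta\to0$. □

Put $v=pq$. The cumulants of $Y$ satisfy
$$\kappa_3^2=v^2(1-4v),\qquad\kappa_4=v(1-6v),\qquad\kappa_6=v(1-30v+120v^2),$$
and we have
$$EX^4=3v^2+\kappa_4S_4,\qquad EX^6=15v^3+15v\kappa_4S_4+10\kappa_3^2S_3^2+\kappa_6S_6.\tag{6}$$
We shall use
$$\Big(\sum_j|u_j|^3\Big)^2\le S_4,\qquad S_4^2\le S_6\le S_4^{3/2},\qquad1-S_4\le1-S_6\le\tfrac32(1-S_4).\tag{7}$$
The last inequality holds because $1-3S_4+2S_6=6\sum_{i<j<l}u_i^2u_j^2u_l^2$.

Call $G\in C^4[0,\infty)$ *admissible* if $G''\le0$, $G'''\ge0$ and $G''''\le0$. Let $\Pi$ be the cubic that interpolates such a $G$ with double nodes $z_1,z_2\ge0$. The remainder formula and the integral formula for divided differences give
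$$G\le\Pi\text{ on }[0,\infty),\qquad\Pi'''=\int_0^16x(1-x)\,G'''(z_1+x(z_2-z_1))\,dx\ge0.\tag{8}$$
An example is
$$G(z)=\log\cosh(b\sqrt z)=\sum_{j\ge1}\log\Big(1+\frac{4b^2z}{\pi^2(2j-1)^2}\Big).\tag{9}$$
It is admissible with strict inequalities, and satisfies $-G''\ge\frac{\pi^2}{8b^2}G'''$.

**Lemma 4.2** *Let $a<1/\sqrt3$, that is, $v>1/6$. There is a finite $\rho=\rho(a)\ge0$, with $\rho<6/5$ if $a\le\sqrt2-1$, that has the following property. If $G$ is admissible and $-G''\ge\gamma G'''$ with $\gamma>\rho/3$, then*
$$EG(Y^2)-EG(X^2)\ge\frac A2\Big(1-\frac\rho{3\gamma}\Big)v(6v-1)(1-S_4),$$
*where $A=-\int_0^1G''(p^2+x(q^2-p^2))\,dx$.*

**Proof:** Write $\Delta_l=EX^l-EY^l$ and $\bar z=(p^2+q^2)/2=\frac12-v$. Then $\Delta_4=v(6v-1)(1-S_4)$. By (6) and (7), $\Delta_6-3\bar z\Delta_4\le\rho\Delta_4$, where $\rho$ is the positive part of
$$\max_{\theta\in\{1,3/2\}}\Big(18v-\frac32-\frac{10v(1-4v)+\theta(1-30v+120v^2)}{6v-1}\Big).$$
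The inequality $\rho<6/5$ amounts to
$$28v^2-14.2v+1.7<0\qquad\text{and}\qquad32v^2-0.8v-1.2>0.$$
Both hold on $[0.207,0.25]$, which contains $v$ when $a\le\sqrt2-1$.

Use (8) with nodes $p^2,q^2$. Then $\Pi''(\bar z)=-A$. Since $-G''$ is convex, its average with weight $6x(1-x)$ is at most its uniform average. Thus $\Pi'''\le A/\gamma$. The claim follows from
$$EG(X^2)-EG(Y^2)\le E\Pi(X^2)-E\Pi(Y^2)=-\frac A2\Delta_4+\frac{\Pi'''}6(\Delta_6-3\bar z\Delta_4).\qquad\square$$

**Proof of Theorem 3.1:** We use Theorem 3.4, which is proved below.

Let $a\le\sqrt2-1$. By (3),
$$\varphi(ru)\le f(r)-c(2\beta r)(1-S_4).\tag{10}$$
So $\max\varphi=f(m^*)$. Suppose $\beta>\beta_c$ and $\varepsilon$ is small. Then $ru\in A_\varepsilon$ forces $r$ to be close to $m^*$ and $S_4$ to be close to $1$, uniformly in $M$. Since $\max_ju_j^2\ge S_4$, the point $ru$ is close to some $\pm m^*e^\nu$. Lemma 4.1 gives part 1.

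If $a<1/\sqrt3$, Lemma 4.2 applies to (9) for all small $b$. Hence (10) holds for $r\le r_0$ and $\beta\le2\beta_c$, with some $r_0>0$. For $\beta$ close to $\beta_c$, larger $r$ are excluded by (5). The same argument gives retrieval in part 2.

To prove failure it suffices to find $x\in\mathbb R^2$ with $\varphi(x)=f(m^*)+2\varepsilon$ for some $\varepsilon>0$. Indeed, for every $M\ge2$ we then have $\varphi\ge f(m^*)+\varepsilon$ on $A_\varepsilon$, while $\varphi\le f(m^*)$ on the axes. By (5) and the Lipschitz bound, these sets are separated uniformly in $M$, and Lemma 4.1 applies.

Take $u=(1,1)/\sqrt2$. From $|y|-\log2\le\log\cosh y\le|y|$ and (4),
$$f(m^*)\le\frac\beta2(1-a^2)^2,\qquad\max_r\varphi(ru)\ge\beta q^2(1-a^2)^2-\log2 .$$
This gives failure under (1).

Finally let $a\ge1/\sqrt3$, with the same $u$. The values of $|X|$ are $\sqrt2p$, $a/\sqrt2$ and $\sqrt2q$, all at least $p$. Also $EX^4\le EY^4$, because $\kappa_4\ge0$. Take $G$ from (9), and let $Q$ be the quadratic interpolating it at $p^2,q^2,q^2$. Since $G'''>0$, we have $G\ge Q$ on $[p^2,\infty)$, strictly at $2q^2$. Since $G''<0$, the leading coefficient of $Q$ is negative. Therefore
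$$EG(X^2)>EQ(X^2)\ge EQ(Y^2)=EG(Y^2).$$
Thus $\varphi(m^*u)>f(m^*)$, which proves part 3. □

**Proof of Theorem 3.2:** We first show that, uniformly in $u$ and $\tau\ge0$,
$$E\cos\tau X=e^{-v\tau^2/2}+\frac{\kappa_4}{24}S_4\tau^4+O(S_4\tau^6).\tag{11}$$
Fix a small $\tau_0>0$. If $S_4\tau^4>\tau_0^4$, then $\tau>\tau_0$ and every term in (11) is $O(S_4\tau^6)$.

Otherwise all $|u_j\tau|\le\tau_0$. Expanding the logarithm of the characteristic function gives $E\cos\tau X=e^{-v\tau^2/2+\eta}\cos\theta$, where
$$\eta=\frac{\kappa_4}{24}S_4\tau^4+O(S_6\tau^6)=O(S_4\tau^4),\qquad\theta=O\Big(\tau^3\sum_j|u_j|^3\Big).$$
By (7), $\theta^2=O(S_4\tau^6)$. Since $S_4\tau^2\le\tau_0^2$, also $\eta^2=O(S_4\tau^6)$. This proves (11).

Insert (11) into the classical formula
$$\log\cosh y=\int_0^\infty\frac{1-\cos\tau y}{\tau\sinh(\pi\tau/2)}\,d\tau .$$
We obtain
$$E\log\cosh(bX)=E\log\cosh(b\sqrt v\,g)-\Big(\frac{\kappa_4b^4}{12}+O(b^6)\Big)S_4 .$$
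As $\kappa_4>0$, there are $r_0,c,C>0$ such that, for $r\le r_0$ and $\beta_c\le\beta\le2\beta_c$,
$$f_G(r)-Cr^4S_4\le\varphi(ru)\le f_G(r)-cr^4S_4 .$$
For $\beta$ near $\beta_c$, larger $r$ are again excluded by (5). Equal weights give $S_4=1/M$, so $\max\varphi\to f_G(m_G)$ as $M\to\infty$. For small $\varepsilon$ and large $M$, every point of $A_\varepsilon$ has $r$ close to $m_G$ and $S_4$ close to zero. Since $\|u\|_\infty^4\le S_4$, Lemma 4.1 finishes the proof. □

**Proof of Theorem 3.4:** Put $F_s(x)=E|x+sg|$. For $s>0$ let $\lambda=1/(2s^2)$. Then
$$F_s''(x)=2\sqrt{\lambda/\pi}\,e^{-\lambda x^2},\qquad F_s=xF_s'+s^2F_s'',\qquad\partial_sF_s=sF_s'',\tag{12}$$
and
$$F_s(\sqrt z)=F_s(0)+\frac1{2\sqrt\pi}\int_0^\lambda(1-e^{-\tau z})\tau^{-3/2}d\tau.\tag{13}$$
So $G(z)=F_s(\sqrt z)$ is admissible, with $-G''\ge G'''/\lambda$. Lemma 4.2 gives
$$EF_s(Y)-EF_s(X)\ge c_1(s)(1-S_4)\qquad(s\ge1/2),\tag{14}$$
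where $c_1$ is positive and continuous.

The logistic law is a scale mixture of Gaussian laws [AM74], [S91]. Precisely, if $\Theta$ has the Kolmogorov distribution, then $\Theta g$ has density $1/(2\cosh^2x)$. Consequently
$$\log(2\cosh bx)=b\,EF_{\Theta/b}(x).$$
Since $\Theta$ is unbounded, (3) follows from (2) and (14).

It remains to prove (2). For $p=1/2$ it is Jensen's inequality, so assume
$$p_1:=1-1/\sqrt2\le p<1/2 .$$
Suppose (2) is false in some dimension. By (14) and compactness, $EF_s(X_u)-EF_s(Y)$ attains a positive maximum over unit vectors $u$ and $s\ge0$. Fix a maximizer $(u,s)$, delete the zero coordinates of $u$, and let $n$ be the number that remain. Clearly $n\ge2$.

If $s>0$, stationarity in $s$ and (12) give
$$EF_s''(X)=EF_s''(Y),\qquad\Lambda:=E[XF_s'(X)]>E[YF_s'(Y)].\tag{15}$$

*Step 1: if $s>0$, then $\lambda>7$.* Consider
$$G(z)=\int_0^\lambda(1-e^{-\tau z})\tau^{-3/2}d\tau-\tfrac27\lambda^{-1/2}(1-e^{-\lambda z}).$$
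By (15) the subtracted term has the same expectation at $X^2$ and at $Y^2$. So $EG(X^2)>EG(Y^2)$.

Put $I_\nu(y)=\int_0^1x^\nu e^{(1-x)y}dx$. For $j=2,3,4$,
$$(-1)^{j-1}G^{(j)}(z)=\lambda^{j-1/2}e^{-\lambda z}\big(I_{j-3/2}(\lambda z)-\tfrac27\big)\ge0,$$
so $G$ is admissible. Furthermore, for $y\ge0$,
$$\begin{aligned}
I_{1/2}(y)-\tfrac27-\tfrac{14}5\big(I_{3/2}(y)-\tfrac27\big)&=\frac{18}{35}+\sum_{j\ge0}\frac{\Gamma(3/2)}{\Gamma(j+5/2)}\Big(1-\frac{4.2}{j+2.5}\Big)y^j\\
&\ge0.06-0.054y+0.005y^2+0.004y^3>0 .
\end{aligned}$$
For the last inequality, bound $y^2$ and $y^3$ below by their tangents at $7/4$. If $\lambda\le7$, it follows that $-G''\ge\frac25G'''$. Lemma 4.2 then gives $EG(X^2)\le EG(Y^2)$, a contradiction.

*Step 2: $u_j^2>7/40$ for every $j$.* First let $s=0$. As $s'\downarrow0$, for fixed $x$,
$$F_{s'}(x)-|x|=2E(s'g-|x|)_+=\exp\Big(-\frac{x^2+o(1)}{2s'^2}\Big).$$
We have $|Y|\ge p$. If $X$ had an atom in $(-p,p)$, a small $s'>0$ would therefore improve on the maximum. So $|X|\ge p$, and $E|X_u|$ is differentiable at $u$. The Lagrange condition is $E[Y_j\operatorname{sgn}X]=u_jE|X|\ne0$. Thus changing $Y_j$ sometimes changes the sign of $X$. This requires $|u_j|\ge2p$, and $4p^2>1/3$.

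Now let $s>0$. The Lagrange condition is $E[Y_jF_s'(X)]=\Lambda u_j$. With $X^{(j)}=X-u_jY_j$, it reads
$$\Lambda=pq\,E\int_{-p}^qF_s''(X^{(j)}+xu_j)\,dx.\tag{16}$$
We compare this with
$$EF_s''(X)=E\big[qF_s''(X^{(j)}-pu_j)+pF_s''(X^{(j)}+qu_j)\big].$$
Condition on $X^{(j)}$, and put
$$y=-\lambda u_j\big(X^{(j)}+au_j/2\big),\qquad J(x)=\int_{-1/2}^{1/2}e^{x(1/4-\theta^2)}d\theta .$$
The ratio of the integral in (16) to the expression in square brackets is
$$\frac{\int_{-1/2}^{1/2}\cosh(2\theta y)\,e^{\lambda u_j^2(1/4-\theta^2)}d\theta}{\cosh y-a\sinh y}\le\frac{J(\lambda u_j^2)}{y\coth y-ay}\le\frac{J(\lambda u_j^2)}{\sqrt{1-3a^2/2}}\le1.161\,J(\lambda u_j^2).$$
The first inequality is Chebyshev's integral inequality, since the two factors are oppositely monotone in $|\theta|$. The second uses the standard bound $\sinh^{-2}y\ge y^{-2}-\frac13$, which gives
$$y\coth y\ge\sqrt{1+2y^2/3}\ge\sqrt{1-3a^2/2}+a|y|.$$
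Also $E[YF_s'(Y)]=pq\int_{-p}^qF_s''$. Hence (15) implies
$$1.161\,J(\lambda u_j^2)>\Psi_p(\lambda):=\frac{\int_{-p}^qe^{-\lambda x^2}dx}{qe^{-\lambda p^2}+pe^{-\lambda q^2}} .$$
As $J$ is increasing, Step 2 will follow from Step 1 and the bound
$$\Psi_p(\lambda)\ge1.161\,J(7\lambda/40)\qquad(\lambda\ge7).\tag{17}$$

Differentiation shows that the numerator of $\Psi_p$ increases with $p\le1/2$ and the denominator decreases. So we need (17) only for $p=p_1$. Write
$$\Psi_{p}(\lambda)=\frac{K(\lambda)}{q+pe^{-a\lambda}},\qquad K(\lambda)=\int_{-p}^qe^{\lambda(p^2-x^2)}dx .$$
Both $K$ and $J$ are log-convex, and $(\log J)'(0)=1/6$.

For $\lambda\ge12.5$, restricting the integral to $[-p,p]$ gives $K(\lambda)\ge2pJ(4p^2\lambda)$. Therefore
$$\frac{\Psi_p(\lambda)}{J(7\lambda/40)}\ge\frac{2p\,e^{(4p^2-7/40)\lambda/6}}{q+pe^{-a\lambda}}>1.17 .$$

For $7\le\lambda\le12.5$ we use two values of the normal distribution function, $\Phi(\sqrt7)=0.9959\ldots$ and $\Phi(\sqrt{14}-\sqrt7)=0.8634\ldots$. They give $1.049<K(7)<1.05$. Integration by parts gives
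$$\frac{K'(7)}{K(7)}=p^2-\frac1{14}+\frac{p+qe^{-7a}}{14K(7)}>0.036 .$$
Since $q+pe^{-7a}<0.7233$, we obtain $\Psi_p(\lambda)\ge1.45\,e^{0.036(\lambda-7)}$. By log-convexity of $J$, it suffices to compare this bound with the right side of (17) at the two endpoints. Convexity of the exponential gives $J(x)\le(1+2e^{x/4})/3$. Thus the right side of (17) is below $1.44$ at $\lambda=7$, and below $1.73$ at $\lambda=12.5$. Our lower bound is at least $1.45$ and $1.76$ at these points. This proves (17).

By Step 2, $n\le5$. The last two steps show that each remaining $u$ satisfies (2) for all $s>0$, and hence also for $s=0$. This will be the desired contradiction. Permuting coordinates and replacing $u$ by $-u$, assume $c:=u_1=\max_j|u_j|$.

*Step 3: $n\ge3$, and either $c^2\le1/2$ or some $u_j$ is negative.* For $n\ge3$ the vector $(u_j^2)$ is majorized by $(26,7,7)/40$, so $S_4<1/2$.

If $c^2\le1/2$, it is majorized by $(20,13,7)/40$, so $|S_3|<0.6121$. If $c^2>1/2$, then $n=3$ and the signs are mixed, so $|S_3|\le0.65^{3/2}+0.175^{3/2}<0.6$. In both cases
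$$S_3^2\le T:=\min\{S_4,3/8\}.$$

Put $\hat X=X/\sqrt v$, $\hat Y=Y/\sqrt v$ and $k=1/v-4$. Then $0<k\le k_1:=2\sqrt2-2$. Let
$$V=2-(2-k)S_4\in[1,2],\qquad\omega=2\sqrt{V/k}-1\ge1 .$$
By (6), $E\hat X^4=1+V$. We claim that
$$E\hat X^6\le15(V-1)+10kT+(k^2-22k+16)S_6\le(1+V)^2+V\omega^2.\tag{18}$$
The first inequality is (6). For the second, fix $u$ and differentiate in $k$. The derivative of the middle expression is
$$15S_4+10T-(22-2k)S_6>6S_4,$$
because $T\ge\frac34S_4$ and $S_6\le S_4/\sqrt2$. The derivative of the right side is
$$S_4\big(2(1+V)+\omega^2\big)-2\omega(\omega+1)(1-S_4)/k\le6S_4 .$$
So it suffices to take $k=k_1$.

There the coefficient of $S_6$ is negative, and we may replace $S_6$ by $S_4^2$. Call the resulting middle expression $\ell(S_4)$, and the right side $h(S_4)$. The function $h$ is convex, since it equals $1+3V+(1+4/k)V^2-4V^{3/2}/\sqrt k$. Moreover,
$$h(3/8)>11.309,\qquad\ell(3/8)<11.301,\qquad-16<h'(3/8)<-15 .$$
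We have $\ell'\ge-10.5$ on $[0,3/8)$ and $\ell'\le-17.5$ on $(3/8,1/2]$. Thus $\ell$ lies below the tangent to $h$ at $3/8$, and (18) follows.

We now compare $|\hat X|$ with a two-point variable. Let $\mu=E|\hat Y|=2/\sqrt{4+k}$. The polynomial
$$x^2-\frac{1+\omega}\mu x+\omega$$
has roots $0<x_1<\mu<x_2$. At $x_0=\sqrt{p/q}\le\mu$ its value is $(\omega-1)(1-x_0/\mu)\ge0$, so $x_1\ge x_0$. Let $U$ take the values $x_1,x_2$ and have mean $\mu$. Then $EU^2=1$. Since $x_1^2x_2^2=\omega^2$ and $x_1^2+x_2^2=1+\omega^2+V$, we also get
$$EU^4=1+V,\qquad EU^6=(1+V)^2+V\omega^2 .$$
Apply (8) to $F_s(\sqrt z)$ with nodes $x_1^2,x_2^2$. By (18),
$$EF_s(\hat X)\le E\Pi(\hat X^2)\le E\Pi(U^2)=EF_s(U).$$

Next let $Q$ be the quadratic interpolating $F_s$ at $x_0,1/x_0,1/x_0$. Since $F_s'''\le0$ on $[0,\infty)$, we have $F_s\le Q$ on $[x_0,\infty)$. The variable $|\hat Y|$ takes the values $x_0$ and $1/x_0$, and has the same first two moments as $U$. Hence
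$$EF_s(U)\le EQ(U)=EQ(|\hat Y|)=EF_s(\hat Y).$$
This holds for every $s>0$, so (2) follows by scaling.

*Step 4: $n=2$, or $n=3$ with positive weights and $c^2>1/2$.* In both cases $c\ge1/\sqrt2$. We shall use the following equivalent forms of $a\le\sqrt2-1$:
$$2q^2\le1,\qquad a\le\sqrt2p,\qquad qa\le p,\qquad1+2pq\ge\sqrt2.\tag{19}$$
Define
$$D(t)=E(|X|-t)_+^2-E(|Y|-t)_+^2 .$$
By Taylor's formula and (12), $EF_s(Y)-EF_s(X)$ is a positive multiple of $\int_0^\infty te^{-\lambda t^2}D(t)\,dt$. As $e^{-\lambda t^2}$ decreases, it suffices to show that
$$\int_0^\tau tD(t)\,dt\ge0\qquad\text{for all }\tau>0.\tag{20}$$
Clearly $D(t)\ge0$ for $t\ge q$.

For $t\le p$ we have $D(t)=2t\Delta-E(t-|X|)_+^2$, where $\Delta=E|Y|-E|X|$. Also $(t-|X|)_+\le\frac tp(p-|X|)_+$. So if $D(p)\ge0$, then $\Delta\ge0$ and
$$D(t)\ge2t(1-t/p)\Delta\ge0\quad(t\le p),\qquad\int_0^ptD(t)\,dt\ge\Delta p^3/6.\tag{21}$$

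For $p\le t\le q$ write $X=cY_1+R$. Conditioning on $Y_1$ gives
$$D(t)\ge pE(cq+R-t)_+^2+qE(cp-R-t)_+^2-p(q-t)^2.\tag{22}$$
Let $t_*=a(1+c)/2$. Since $c/(1+c)\ge\sqrt2-1\ge a$, we have $t_*\le c/2$. Direct expansion gives
$$E(cq+R-t)^2=(q-t)^2+2q(1-c)(t-t_*).\tag{23}$$

Put $W=\max\{cq+R,\,cp-R\}$. From $t_*\le c/2$ we get $W-t_*\ge|cq+R-t_*|$. By (23), $\|(W-t_*)_+\|_{L^2}\ge q-t_*$. The triangle inequality then gives $\|(W-t)_+\|_{L^2}\ge q-t$ for $t\ge t_*$. By (22),
$$D(t)\ge0\qquad\text{for }t\ge\max\{p,t_*\}.$$
If $t_*\le p$, we are done by (21). Assume from now on that $t_*>p$. Since $t_*\le a$, this implies $q>2/3$.

For $t\in[p,t_*]$ put $z=t_*-t$ and $B=cp-R-t_*$. Then $t-cq-R\le B-z$, and
$$q(B+z)_+^2-p(B-z)_+^2\ge4qzB_+ .$$
So (22) and (23) yield
$$D(t)\ge-2q\,\chi\,(t_*-t),\qquad\chi:=p(1-c)-2EB_+.\tag{24}$$
Whenever $\chi\le0$, we again have $D\ge0$ everywhere. There are three cases.

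(a) *Three positive weights.* With probability $q^2$ we have $B=p(c+u_2+u_3)-t_*$. By Step 2, $u_2+u_3>0.836$. By (19), $t_*\le p(1+c)/\sqrt2$. This value of $B$ therefore exceeds $p/3$. Hence $2EB_+>8p/27>p(1-c)$, and $\chi<0$.

(b) *$u=(c,-d)$ with $d>0$.* With probability $p$ we have $B=cp+dq-t_*$. Therefore
$$\chi/p\le2q(1-d)-4pc .$$
By Step 2, $d>0.418$. So $2q(1-d)<0.824<4pc$, and $\chi<0$.

(c) *$u=(c,d)$ with $d>0$.* With probability $q$ we have $B=p(c+d)-t_*$. Using (19),
$$\chi\le p(1-c)+qa(1+c)-2pq(c+d)\le2p\big(1-q(c+d)\big).\tag{25}$$
If $qc-pd<p$, then $p(c+d)>c-p$. The first bound in (25) gives $\chi\le1-c(1+2pq)\le0$.

Suppose then that $qc-pd\ge p$. At $t=p$ the first positive part in (22) can be removed. Using (23) and $(c+d-1)^2=2(1-c)(1-d)$, we obtain
$$D(p)\ge pq(1-c)\big[2pq(1-d)-a(1+c)+2p\big].$$
By the Cauchy–Schwarz inequality, $2pqd+ac\le\sqrt{4p^2q^2+a^2}=1-2pq$. So the bracket is at least $2-4q^2\ge0$, and (21) applies.

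It remains to show that the negative part $D_-$ satisfies $\int_p^{t_*}tD_-(t)\,dt\le\Delta p^3/6$. Put $z_0=t_*-p$. Then
$$z_0\le p\Big(\frac{1+c}{\sqrt2}-1\Big),\qquad\int_p^{t_*}t(t_*-t)\,dt=\frac{z_0^2}2\Big(p+\frac{z_0}3\Big).$$

If $qd\le pc$, then $XY_1\ge0$, so $\Delta=2pq(1-c)$. Since $\chi\le p(1-c)$, (24) gives $D(t)\ge-\Delta(t_*-t)$. As $z_0<0.42p$, the integral of $tD_-$ is at most $0.11\,\Delta p^3$.

If $qd>pc$, then $X<0$ only when $Y_1=Y_2=-p$, so $\Delta=2pq(1-q(c+d))$. By (24) and (25), $D(t)\ge-2\Delta(t_*-t)$. In this case $c<q/\sqrt{p^2+q^2}<0.924$, so $z_0<0.37p$. The integral of $tD_-$ is at most $0.16\,\Delta p^3$.

Both bounds are at most $\Delta p^3/6$, so (20) holds in every case. This contradicts the choice of $(u,s)$ and completes the proof. □

**Remark 4.3** Two limitations should be noted. For $\sqrt2-1<a<1/\sqrt3$ we have not located the temperature at which retrieval is lost, nor shown that there is only one transition. We expect it to be the point where the symmetric mixture of two patterns overtakes a single pattern. Also, all our statements about the Gibbs measure require small load, and we make no claim about the largest possible $\alpha$.

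## References

[AAC26] L. Albanese, A. Alessandrelli, F. Carella; Dense associative memory with biased patterns: a replica symmetric analysis; arXiv:2604.02789 (2026)

[A+26] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat; Free energy of the Hopfield model; arXiv:2611.03306 (2026)

[AGS85] D.J. Amit, H. Gutfreund, H. Sompolinsky; Spin-glass models of neural networks; Phys. Rev. A 32, 1007–1018 (1985)

[AGS87] D.J. Amit, H. Gutfreund, H. Sompolinsky; Information storage in neural networks with low levels of activity; Phys. Rev. A 35, 2293–2303 (1987)

[AM74] D.F. Andrews, C.L. Mallows; Scale mixtures of normal distributions; J. Roy. Statist. Soc. B 36, 99–102 (1974)

[BG98] A. Bovier, V. Gayrard; Hopfield models as generalized random mean field models; in "Mathematical Aspects of Spin Glasses and Neural Networks", A. Bovier, P. Picco (eds.), Birkhäuser (1998)

[BGP94] A. Bovier, V. Gayrard, P. Picco; Gibbs states of the Hopfield model in the regime of perfect memory; Prob. Th. Rel. Fields 100, 329–363 (1994)

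[BGP95] A. Bovier, V. Gayrard, P. Picco; Gibbs states of the Hopfield model with extensively many patterns; J. Stat. Phys. 79, 395–414 (1995)

[GR97] L. Goldstein, G. Reinert; Stein's method and the zero bias transformation with application to simple random sampling; Ann. Appl. Prob. 7, 935–952 (1997)

[Ho82] J.J. Hopfield; Neural networks and physical systems with emergent collective computational abilities; Proc. Nat. Acad. Sci. USA 79, 2554–2558 (1982)

[KS66] S. Karlin, W.J. Studden; Tchebycheff Systems: With Applications in Analysis and Statistics; Interscience, New York (1966)

[Lö99] M. Löwe; On the storage capacity of the Hopfield model with biased patterns; IEEE Trans. Inf. Th. 45, 314–318 (1999)

[N88] C. Newman; Memory capacity in neural network models: rigorous lower bounds; Neural Networks 1, 223–238 (1988)

[PF77] L.A. Pastur, A.L. Figotin; Exactly soluble model of a spin glass; Sov. J. Low Temp. Phys. 3, 378–383 (1977)

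[S91] L.A. Stefanski; A normal scale mixture representation of the logistic distribution; Statist. Prob. Letters 11, 69–70 (1991)

[T98] M. Talagrand; Rigorous results for the Hopfield model with many patterns; Prob. Th. Rel. Fields 110, 177–276 (1998)

[V18] R. Vershynin; High-Dimensional Probability; Cambridge University Press (2018)
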